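# ON THE GAP BETWEEN INTEGRABLE AND BOUNDED CONTROLS IN PIECEWISE LINEAR-QUADRATIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal and dual problems of piecewise linear-quadratic optimal control are considered, with data continuous in time and no finiteness or coercivity condition. Their optimal values, over integrable and over essentially bounded controls, give four convex functions of a parameter in the initial state. The quadruples that arise are determined exactly. The functions are ordered by weak duality, the dual ones are closed, and the primal ones have an $F_\sigma$ strict epigraph for bounded controls and a Suslin strict epigraph for integrable controls. Every such quadruple comes from a linear problem with $C^\infty$ coefficients. Consequently no dual problem with a Borel objective on a Polish space can always reproduce the value over integrable controls. For constant rational coefficients, the existence of a feasible integrable control is shown to be at least as hard to decide as truth in first-order arithmetic. Essential boundedness of optimal controls is undecidable for such coefficients even under the dual finiteness condition.

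## 1. Introduction

Rockafellar's theory of piecewise linear-quadratic optimal control [1] pairs each problem with a dual of the same form. It is developed for controls in $\mathcal L^1$, although most applications call for bounded controls. In [2] he showed that the distinction is harmless if both problems satisfy a finiteness condition. Roughly, this asks for coercivity, and for constraints involving the states to be replaced by finite penalties. The optimal controls are then essentially bounded, and the four optimal values (primal and dual, integrable and bounded) agree.

When the constraints are enforced exactly, the four values can separate. Duality gaps are familiar in continuous-time linear programming [3], and a gap between bounded and integrable controls is a form of the Lavrentiev phenomenon [4]. Positive results add hypotheses or enlarge the space of controls; see for instance [5]. This leaves open what the four values can be in general. It also leaves open whether some better dual problem could always close the gap, as Ramana's does in semidefinite programming [6].

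The present paper answers both questions for the class of problems in [2], with the finiteness conditions removed. Theorem 3.1 describes all possible quadruples of value functions. The value over $\mathcal L^r$ controls, for $r>1$, is always a Borel function of the initial state. The value over $\mathcal L^1$ controls can be any convex function with a Suslin (analytic) strict epigraph, even when the problem is linear with smooth coefficients. This excludes every exact duality theory with a Borel objective on a Polish space. Non-Borel value functions are known in dynamic programming with general Borel data [7]. The difficulty here is that the construction has to be convex, and that it can carry only finitely many numbers through time. We use second moments to handle convexity, and Lusin's sieve in its Kleene–Brouwer form [8] to handle the limited memory.

In Section 4 the coefficients are constant and rational. We show that feasibility in $\mathcal L^1$ can express any sentence of arithmetic, and that the boundedness asserted in [2] becomes undecidable when the primal finiteness condition alone is dropped. For linear systems in discrete time, Fijalkow et al. [9] proved that reachability is undecidable with certain nonconvex control sets, and gave a hardness result for polytopes. Continuous time is studied in [10]. The idea of trading quantifiers for nested accumulations of switching times is due to Asarin and Maler [11], whose systems have discontinuous vector fields. Geometrically shrinking steps are also used for hybrid automata in [12]. In our systems the set of trajectories is convex, and the switching is forced by a linear mechanism akin to chattering [13].

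## 2. Primal and Dual Value Functions

We use the notation of [1] and [2], on the time interval $[0,1]$. For a nonempty polyhedral convex set $V$ and a symmetric positive semidefinite matrix $Q$, let

$$\rho_{V,Q}(s)=\sup_{v\in V}\{s\cdot v-\tfrac12 v\cdot Qv\}.$$

A parameter $\xi\in\mathbb R^d$ enters the initial state through a matrix $E$. For $1\le r\le\infty$ the primal problem is

$$(\mathcal P^r_\xi)\qquad\begin{aligned}
&\text{minimize over }u\in\mathcal L^r,\ u_t\in U_t\text{ a.e.},\ u_e\in U_e,\\
&\int_0^1\big[p_t\cdot u_t+\tfrac12u_t\cdot P_tu_t-c_t\cdot x_t+\rho_{V_t,Q_t}(q_t-C_tx_t-D_tu_t)\big]dt\\
&\quad+p_e\cdot u_e+\tfrac12u_e\cdot P_eu_e-c_e\cdot x_1+\rho_{V_e,Q_e}(q_e-C_ex_1-D_eu_e),\\
&\text{where }\dot x_t=A_tx_t+B_tu_t+b_t,\quad x_0=B_eu_e+b_e+E\xi .
\end{aligned}$$

With $*$ denoting transpose, the dual problem is

$$(\mathcal Q^r_\xi)\qquad\begin{aligned}
&\text{maximize over }v\in\mathcal L^r,\ v_t\in V_t\text{ a.e.},\ v_e\in V_e,\\
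&\int_0^1\big[q_t\cdot v_t-\tfrac12v_t\cdot Q_tv_t-b_t\cdot y_t-\rho_{U_t,P_t}(B_t^*y_t+D_t^*v_t-p_t)\big]dt\\
&\quad+q_e\cdot v_e-\tfrac12v_e\cdot Q_ev_e-(b_e+E\xi)\cdot y_0-\rho_{U_e,P_e}(B_e^*y_0+D_e^*v_e-p_e),\\
&\text{where }-\dot y_t=A_t^*y_t+C_t^*v_t+c_t,\quad y_1=C_e^*v_e+c_e .
\end{aligned}$$

The sets $U_t,U_e,V_t,V_e$ are nonempty and polyhedral convex. The matrices $P_t,P_e,Q_t,Q_e$ are symmetric and positive semidefinite. All data depend continuously on $t$. A control is *feasible* if it is admissible and gives a finite objective value. Put

$$\varphi_r(\xi)=\inf(\mathcal P^r_\xi),\qquad \psi_r(\xi)=\sup(\mathcal Q^r_\xi).$$

Weak duality [1, Thm. 6.2] gives

$$\varphi_\infty\ge\varphi_1\ge\psi_1\ge\psi_\infty. \tag{2.1}$$

The *primal finiteness condition* says that $\rho_{V_t,Q_t}$ and $\rho_{V_e,Q_e}$ are finite everywhere. The *dual finiteness condition* says the same of $\rho_{U_t,P_t}$ and $\rho_{U_e,P_e}$.

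**Theorem 2.1** (Rockafellar). *If both finiteness conditions hold, the four functions in (2.1) are finite and equal. Optimal controls exist in $(\mathcal P^1_\xi)$ and $(\mathcal Q^1_\xi)$, and all of them are essentially bounded.*

**Proof.** See [2, Thms. 2.2 and 3.1]. □

Exact constraints correspond to taking $Q_t=0$ and $V_t$ a nonnegative orthant. In particular, the following *linear problem*, with $u_t$ and $u_e$ otherwise unrestricted, is a special case:

$$\text{minimize }p_e\cdot u_e\quad\text{subject to}\quad \dot x_t=B_tu_t,\quad x_0=B_eu_e+b_e+E\xi,\quad C_tx_t+D_tu_t\ge q_t\ \text{ a.e.}\tag{2.2}$$

Its dual is

$$\begin{aligned}&\text{maximize }\int_0^1q_t\cdot v_t\,dt-(b_e+E\xi)\cdot y_0\quad\text{subject to}\\ &v_t\ge0,\quad y_t=\int_t^1C_s^*v_s\,ds,\quad B_t^*y_t+D_t^*v_t=0\ \text{ a.e.},\quad B_e^*y_0=p_e.\end{aligned}\tag{2.3}$$

**Definition 2.2.** The *strict epigraph* of $f:\mathbb R^d\to[-\infty,\infty]$ is $\operatorname{epi}_<f=\{(\xi,\gamma):f(\xi)<\gamma\}$. The function is *convex* if this set is convex. It is *closed* if it is the supremum of a family of affine functions; the family may be empty, and can always be taken countable. A set is *Suslin* if it is a continuous image of a Borel subset of a Polish space.

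A nonempty Suslin set is a continuous image of $\mathbb N^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$. A set is Borel if and only if both it and its complement are Suslin. Every uncountable Polish space contains a Suslin set that is not Borel. For these facts see [8, §14].

**Proposition 2.3.** *The functions $\varphi_r$ and $\psi_r$ are convex, and $\psi_r$ is closed. The set $\operatorname{epi}_<\varphi_1$ is Suslin, and $\operatorname{epi}_<\varphi_r$ is $F_\sigma$ for $1<r\le\infty$.*

**Proof.** For a fixed dual control, the dual objective is affine in $\xi$ or identically $-\infty$. This proves the assertions about $\psi_r$.

Let $F(\xi,u,u_e)$ be the primal objective, taken to be $\infty$ if the control is not admissible. It is jointly convex, so $\varphi_r$ is convex. Its integrand is lower semicontinuous in $(x_t,u_t)$. A continuous selection from $V_t$ shows that the integrand is bounded below by $-c(1+|x_t|+|u_t|)$ for some constant $c$. By Fatou's lemma, $F$ is lower semicontinuous for the $\mathcal L^1$ norm. Hence $\operatorname{epi}_<\varphi_1$ is the projection of the Borel set $\{F<\gamma\}$ in a Polish space.

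Now let $r>1$. Balls of $\mathcal L^r$ are weakly compact in $\mathcal L^1$, and $F$, being convex, is weakly lower semicontinuous. The set where $F\le\gamma-1/n$ and $|\xi|,|\gamma|,|u_e|,\|u\|_r\le n$ therefore has a compact projection on the $(\xi,\gamma)$-space. The union of these projections is $\operatorname{epi}_<\varphi_r$. □

## 3. Realization of Prescribed Values

The restrictions found so far are the only ones.

**Theorem 3.1.** *Let $f_\infty,f_1,g_1,g_\infty$ be functions from $\mathbb R^d$ to $[-\infty,\infty]$. There is a problem of the form in Section 2 with*

$$(\varphi_\infty,\varphi_1,\psi_1,\psi_\infty)=(f_\infty,f_1,g_1,g_\infty)$$

*if and only if the following conditions hold:*

(a) *the four functions are convex and $f_\infty\ge f_1\ge g_1\ge g_\infty$;*

(b) *$\operatorname{epi}_<f_\infty$ is $F_\sigma$ and $\operatorname{epi}_<f_1$ is Suslin;*

(c) *$g_1$ and $g_\infty$ are closed.*

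*The problem can then be taken to be a linear problem (2.2) with $C^\infty$ coefficients, in which $\varphi_r=f_\infty$ and $\psi_r=g_\infty$ for every $r>1$.*

For example, any four finite convex functions in decreasing order occur. At the boundary of the effective domain the theorem has a stronger consequence.

**Corollary 3.2.** *There is a linear problem with $C^\infty$ coefficients and $d=2$ that has a bounded feasible control for every $\xi$ in the closed unit disk, and for which the set $\{\xi:\varphi_1(\xi)<\varphi_\infty(\xi)\}$ is not Borel. For this problem there is no Polish space $Y$ and Borel function $G:\mathbb R^2\times Y\to[-\infty,\infty]$ such that*

$$\varphi_1(\xi)=\sup_{y\in Y}G(\xi,y)\quad\text{for all }\xi .\tag{3.1}$$

**Proof.** Let $S$ be a Suslin subset of the unit circle that is not Borel. Let $f_\infty$ be $0$ on the open disk, $1$ on the circle, and $\infty$ outside. Let $f_1$ be $0$ on $S$ and agree with $f_\infty$ elsewhere. Let $g_1=g_\infty$ be $0$ on the closed disk and $\infty$ outside. Conditions (a)–(c) hold, and the resulting problem has $\varphi_1<\varphi_\infty$ exactly on $S$.

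Under (3.1), the complement of $S$ in the circle would be the projection of the Borel set $\{(\xi,y):|\xi|=1,\ G(\xi,y)>0\}$. It would be Suslin, and so $S$ would be Borel. □

Dual constraints are allowed in (3.1), since $G$ may be $-\infty$. The corollary covers dual variables in any standard Borel space, such as integrable functions, Radon measures, or sequences of these.

We shall repeatedly use the following way of writing constraints. Suppose that countably many disjoint open intervals $O_i$ are given. On each, let one linear inequality in $(x_t,u_t)$ be prescribed, with coefficients polynomial in $t$. Multiply the $i$th inequality by a $C^\infty$ function $\chi_i$ that is positive on $O_i$ and zero elsewhere. Choose $\chi_i$ so small that the new coefficients have $C^i$ norm at most $2^{-i}$, and sum over $i$. The result is one row of constraints with $C^\infty$ coefficients. It holds a.e. exactly when each given inequality holds a.e. on its own interval.

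Finitely many rows thus impose any bounded number of inequalities or equations on each $O_i$. One further row can confine states that are constant on $O_i$ to any closed convex cone $\Gamma_i$. For this, write $\Gamma_i$ as an intersection of countably many half-spaces, and assign each half-space its own subinterval of $O_i$.

In the next three lemmas $K$ is a convex cone with $0\in K\subset\mathbb R^N_+$, and $\mathbf 1=(1,\dots,1)$.

**Lemma 3.3.** *If $K$ is $F_\sigma$, it is the projection of a closed convex cone $\Gamma\subset\mathbb R^N\times\mathbb R$.*

**Proof.** Write $K\cap\{\mathbf 1\cdot\eta=1\}$ as a union of compact sets. Let $K_n\subset K$ be the convex cone, including $0$, generated by the $n$th set. It is closed. Put

$$\Gamma=\Big\{\Big(\sum_n\eta_n,\ \mu\Big):\ \eta_n\in K_n,\ \sum_n n\,\mathbf 1\cdot\eta_n\le\mu\Big\}.$$

This is a convex cone whose projection contains $K$. It is closed by a diagonal argument, since the terms with $n>n_0$ have total $\ell^1$ norm at most $\mu/n_0$.

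It remains to show that $\eta=\sum\eta_n$ lies in $K$. Let $L$ be the span of the $\eta_n$. If $\eta$ were outside the convex cone they generate, some linear form, nonzero on $L$, would be nonnegative at every $\eta_n$ and nonpositive at $\eta$. It would then vanish at every $\eta_n$, which is impossible. □

Fix a sequence $H_1,H_2,\dots$ that is dense in the unit ball of the symmetric $N\times N$ matrices, in the operator norm, and in which the identity $I$ occurs infinitely often. Write $\langle H,Z\rangle=\operatorname{tr}HZ$. Let $\widehat K$ be the set of positive semidefinite matrices $Z$ such that, for every $j$,

$$\langle H_j,Z\rangle>0\quad\Longrightarrow\quad \eta\cdot H_j\eta>0\ \text{ for some }\eta\in K\cap\operatorname{range}Z.\tag{3.2}$$

**Lemma 3.4.** *One has $K=\{Z\mathbf 1:Z\in\widehat K\}$.*

**Proof.** Clearly $0\in\widehat K$. For $0\ne\eta\in K$, the matrix $Z=\eta\eta^*/(\mathbf 1\cdot\eta)$ belongs to $\widehat K$, and $Z\mathbf 1=\eta$.

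Conversely, let $Z\in\widehat K$ and $L=\operatorname{range}Z$, and suppose that $Z\mathbf 1\notin K$. Separation within $L$ gives a nonzero $a\in L$ with $a\cdot\eta\ge0$ on $K\cap L$ and $a\cdot Z\mathbf 1\le0$. Put

$$H=aa^*-\tfrac12|a|_\infty(a\mathbf 1^*+\mathbf 1a^*).$$

For $\eta\in K\cap L$ we have

$$\eta\cdot H\eta=(a\cdot\eta)(a\cdot\eta-|a|_\infty\mathbf 1\cdot\eta)\le0,$$

whereas $\langle H,Z\rangle\ge a\cdot Za>0$. For small $\varepsilon>0$, these two sign conditions hold for all symmetric matrices in a neighborhood of $H-\varepsilon I$. After scaling, they hold for some $H_j$. This contradicts (3.2). □

The next lemma is the point at which $\mathcal L^1$ differs from the other spaces.

**Lemma 3.5.** *Let $K$ be Suslin. There is a finite system of homogeneous linear inequalities, with $C^\infty$ coefficients, in a constant symmetric matrix $Z$, two real functions $m,w$ with $m_0=w_0=0$, and their derivatives, such that:*

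(a) *it has an absolutely continuous solution $(m,w)$ if and only if $Z\in\widehat K$;*

(b) *if $Z\ne0$, no solution has $\dot m\in\mathcal L^r$ with $r>1$, while for $Z=0$ a solution is $m=w=0$.*

**Proof.** The set

$$S_j=\{\eta\in K:|\eta|=1,\ \eta\cdot H_j\eta>0\}$$

is Suslin. If it is nonempty, let $\pi_j:\mathbb N^{\mathbb N}\to S_j$ be continuous and onto. For a nonempty finite sequence $s$ of positive integers, let $M_{j,s}$ be the closure of $\{\pi_j(\alpha):\alpha\text{ extends }s\}$. If $S_j$ is empty, put $M_{j,s}=\emptyset$.

The sets $M_{j,s}$ are compact and decrease as $s$ is extended. Along the initial segments $\alpha|n$ of an infinite sequence $\alpha$, they shrink to $\pi_j(\alpha)$ when $S_j\neq\emptyset$. The conclusion of (3.2) is therefore equivalent to the following:

$$\text{for some }\alpha\in\mathbb N^{\mathbb N},\quad M_{j,\alpha|n}\cap\operatorname{range}Z\ne\emptyset\ \text{ for all }n.\tag{3.3}$$

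Let $\Gamma_{j,s}$ consist of the pairs $(Z,\operatorname{tr}W)$ such that $Z-W$ is positive semidefinite and $W$ is a nonnegative combination, possibly zero, of matrices $\eta\eta^*$ with $\eta\in M_{j,s}$. This is a convex cone. It is closed because $M_{j,s}$ is a compact set of unit vectors. It contains $(Z,0)$ exactly when $Z$ is positive semidefinite. For such $Z$,

$$M_{j,s}\cap\operatorname{range}Z\neq\emptyset\iff (Z,w)\in\Gamma_{j,s}\text{ for some }w>0,\tag{3.4}$$

and then the same is true of every smaller positive $w$.

Give the finite sequences the Kleene–Brouwer order: $s\prec s'$ if $s$ properly extends $s'$, or if $s$ has the smaller entry at the first place where they differ. This is a linear order. If a set of finite sequences contains an infinite $\prec$-decreasing sequence, then there is an $\alpha\in\mathbb N^{\mathbb N}$ each of whose initial segments extends to a member of the set [8, Prop. 2.12].

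Divide $(1-2^{1-j},\,1-2^{-j})$ into four consecutive intervals $T_j^0,\dots,T_j^3$. Choose positive numbers $\lambda_s$ whose sum is the length of $T_j^1$. Let $G_{j,s}$ be the open interval of length $\lambda_s$ that begins at distance $\sum_{s'\prec s}\lambda_{s'}$ from the left end of $T_j^1$. These intervals are disjoint, are arranged in the order $\prec$, and fill $T_j^1$ up to a null set. We impose

$$m=0\ \text{ on }T_j^0,\qquad m\ge j^{-2}\langle H_j,Z\rangle\ \text{ on }T_j^2,\tag{3.5}$$

and nothing on $T_j^3$. On the outer thirds of $G_{j,s}$ we impose $\dot m=0$. On its middle third $(a,b)$ we impose

$$\dot w=0,\qquad (Z,w)\in\Gamma_{j,s},\qquad 0\le(b-t)\,\dot m\le\min\{m,w\}.\tag{3.6}$$

As explained above, finitely many homogeneous rows with $C^\infty$ coefficients express all of these conditions.

Suppose that a solution exists. Then $Z$ is positive semidefinite by (3.6). Let $\langle H_j,Z\rangle>0$. By (3.5) and continuity, $m$ is zero at the left end of $T_j^1$ and positive at the right end. Since $m$ is absolutely continuous, the set

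$$\mathcal S=\{s:\ m\text{ is not constant on }G_{j,s}\}$$

is nonempty. For $s\in\mathcal S$, the constant $w$ in (3.6) is positive, so $M_{j,s}$ meets $\operatorname{range}Z$.

The set $\mathcal S$ has no least element. Indeed, if $s$ were least, absolute continuity would give $m=0$ at the left end $a$ of the middle third of $G_{j,s}$. The inequality $0\le\dot m\le m/(b-t)$ and Gronwall's lemma would give $m=0$ on $[a,b)$, and hence on all of $G_{j,s}$. Thus $\mathcal S$ contains an infinite decreasing sequence, and (3.3) follows. This proves that $Z\in\widehat K$.

Conversely, let $Z\in\widehat K$ and put $\mu_j=j^{-2}\langle H_j,Z\rangle$. If $\mu_j\le0$, take $m=w=0$ on the four intervals $T_j^i$. Otherwise choose $\alpha$ as in (3.3). The intervals $G_{j,\alpha|n}$ move to the left as $n$ grows. We let $m$ increase by $2^{-n}\mu_j$ on the middle third of the $n$th one, and keep it constant elsewhere in $T_j^1$. Its value on entering $G_{j,\alpha|n}$ is then

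$$\sum_{i>n}2^{-i}\mu_j=2^{-n}\mu_j>0 .$$

By (3.4), choose $0<w_n\le2^{-n}\mu_j$ with $(Z,w_n)\in\Gamma_{j,\alpha|n}$. Let $w=w_n$ on the middle third $(a,b)$, let $w$ go linearly to zero on the outer thirds, and let it vanish off these intervals. On $(a,b)$ take $\dot m=w_n/(b-t)$ until the prescribed increase is reached, and $\dot m=0$ afterward. The increase is reached before time $b$, because the integral of $1/(b-t)$ diverges. Finally, keep $m=\mu_j$ on $T_j^2$ and return it linearly to zero on $T_j^3$.

All the constraints hold. The $j$th block contributes at most $4\mu_j\le4j^{-2}\operatorname{tr}Z$ to $\|\dot m\|_1+\|\dot w\|_1$. These contributions are summable, which proves (a).

For (b), consider a solution with $Z\ne0$. Whenever $H_j=I$, the function $m$ increases by at least $j^{-2}\operatorname{tr}Z>0$ within a time $2^{-j}$. Hölder's inequality gives

$$\|\dot m\|_r\ge j^{-2}\,2^{j(1-1/r)}\operatorname{tr}Z$$

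for infinitely many $j$. Hence $\dot m\notin\mathcal L^r$. The assertion for $Z=0$ is clear. □

**Proof of Theorem 3.1.** Necessity follows from (2.1) and Proposition 2.3. Assume now that (a)–(c) hold.

Let $N=2(d+2)$, and define $J:\mathbb R^N\to\mathbb R^{d+2}$ by $J(\eta',\eta'')=\eta'-\eta''$. For $i=1,\infty$ put

$$K_i=\big\{\eta\in\mathbb R^N_+:\ J\eta=0,\text{ or }J\eta=\lambda(1,\xi,\gamma)\text{ with }\lambda>0,\ f_i(\xi)<\gamma\big\}.$$

These are convex cones with $K_\infty\subset K_1$. The cone $K_\infty$ is $F_\sigma$ and $K_1$ is Suslin. Moreover,

$$(1,\xi,\gamma)\in J(K_i)\iff f_i(\xi)<\gamma.\tag{3.7}$$

Apply Lemma 3.3 to $K_\infty$, obtaining $\Gamma$, and apply Lemma 3.5 to $K_1$. Choose countable families of affine functions with $g_\infty=\sup_i a_i$ and $g_1=\sup_i a_i'$. Put

$$\omega_t=\frac1{t\log^2(2/t)} .$$

The function $\omega$ is integrable on $(0,1)$, but on no neighborhood of $0$ does it belong to $\mathcal L^r$ with $r>1$. The product $e^{-1/t}\omega_t$ is $C^\infty$ on $[0,1]$.

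The endpoint control is $u_e=(\gamma,Z,\eta,\mu)$, and the objective is $\gamma$. The quantities $\xi,\gamma,Z,\eta,\mu$ are carried as constant states. There are further states $m,w\in\mathbb R$ and $\zeta\in\mathbb R^{d+2}$, whose derivatives are controls, with

$$m_0=w_0=0,\qquad \zeta_0=(1,\xi,\gamma)-J(Z\mathbf 1+\eta).$$

The last state $\tau$ satisfies $\tau_0=0$ and $\dot\tau_t=e^{-1/t}\omega_tu^0_t$, where $u^0$ is one more control. Fix disjoint open intervals $O_i$. The constraints are:

(I) the system of Lemma 3.5, the condition $(\eta,\mu)\in\Gamma$, and $\zeta_t=0$ a.e.;

(II) $\gamma\ge a_i(\xi)$ on $O_i$, written as one row with weights $\chi_i$;

(III) $\gamma+\tau_t\ge a_i'(\xi)$ on $O_i$, written as one row with weights $\chi_i'$;

(IV) $-e^{-1/t}u_t^0\ge0$.

This is a linear problem with $C^\infty$ coefficients.

Consider the primal values. Continuity of $\zeta$ forces $(1,\xi,\gamma)=J(Z\mathbf 1+\eta)$. For a feasible integrable control, the lemmas give $Z\mathbf 1+\eta\in K_1+K_\infty=K_1$. Hence $\gamma>f_1(\xi)$ by (3.7). If the control is in $\mathcal L^r$ with $r>1$, then $Z=0$, and so $\gamma>f_\infty(\xi)$.

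Conversely, if $\gamma>f_1(\xi)$, Lemmas 3.4 and 3.5 let us satisfy (I) with $(\eta,\mu)=0$. If $\gamma>f_\infty(\xi)$, we can satisfy (I) with $Z=0$ and zero controls. In both cases (II)–(IV) hold with $u^0=0$, because $\gamma>g_1(\xi)\ge g_\infty(\xi)$. Therefore $\varphi_1=f_1$, and $\varphi_r=f_\infty$ for $r>1$.

Now let $v$ be feasible in (2.3). The control $\dot\zeta$ occurs in no constraint, so its dual equation makes the component $y^\zeta$ vanish identically. The rows in (I) are homogeneous and do not involve the states $\xi,\gamma,\tau$. They therefore contribute neither to the dual objective nor to the dual equations belonging to $\gamma$ and $u^0$. Put

$$\lambda_i=\int\chi_i\,v^{\rm II}dt,\qquad\lambda_i'=\int\chi_i'\,v^{\rm III}dt .$$

These numbers are nonnegative. The dual objective equals

$$\sum_i\lambda_ia_i(\xi)+\sum_i\lambda_i'a_i'(\xi),\tag{3.8}$$

and the dual equations belonging to $\gamma$ and $u^0$ are

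$$\sum_i\lambda_i+\sum_i\lambda_i'=1,\qquad v_t^{\rm IV}=\omega_t\int_t^1\sum_i\chi_i'\,v^{\rm III}ds.\tag{3.9}$$

Thus (3.8) is at most $g_1(\xi)$. If $v\in\mathcal L^r$ with $r>1$, the second equation forces $\sum\lambda_i'=0$, and (3.8) is at most $g_\infty(\xi)$.

For the reverse inequalities, set the multipliers of (I) equal to zero. All dual equations other than (3.9) then hold. Taking $v^{\rm II}$ to be a suitable constant on one $O_i$, and all else zero, gives the value $a_i(\xi)$ with a bounded dual control. Doing the same with $v^{\rm III}$, and defining $v^{\rm IV}$ by (3.9), gives $a_i'(\xi)$ with an integrable dual control. Hence $\psi_1=g_1$, and $\psi_r=g_\infty$ for $r>1$. □

## 4. Problems with Constant Coefficients

The preceding construction stores infinitely much information in the coefficients. We now show that a large difference between $\mathcal L^1$ and $\mathcal L^\infty$ remains for *rational problems*, in which all data are independent of time and given by rational numbers. In this section $\xi$ is the whole initial state.

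A set $S\subset[0,1]$ is *arithmetical* if it belongs to a finite level of the effective Borel hierarchy [14, Ch. 3]. After dummy quantifiers are inserted, this means that

$$S=\{\theta\in[0,1]:\ \forall n_1\,\exists n_2\cdots\forall n_{\kappa-1}\,\exists n_\kappa\ \ \theta\in\Delta(n_1,\dots,n_\kappa)\}.\tag{4.1}$$

Here $\kappa\ge2$ is even, the $n_i$ range over $\mathbb N$, and $\Delta$ is a computable map whose values are open intervals with rational endpoints, possibly empty.

**Theorem 4.1.** *From a description (4.1) of $S$ one can compute a rational problem and rational vectors $\xi^0,\xi^1,\xi^2$ with the following property. For $\theta\in[0,1]$, a feasible integrable control from the initial state $\xi^0+\theta\xi^1+\theta^2\xi^2$ exists if and only if $\theta\in S$. In consequence:*

(a) *no finite level of the Borel hierarchy contains the sets $\{\varphi_1<\infty\}$ of all rational problems;*

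(b) *every sentence of first-order arithmetic can be translated effectively into a rational problem, with rational initial state, that is feasible in $\mathcal L^1$ exactly when the sentence is true.*

By contrast, $\{\varphi_r<\infty\}$ is always $F_\sigma$ for $r>1$, by Proposition 2.3.

For the second result, let $W_1,W_2,\dots$ be the standard list of recursively enumerable subsets of $\mathbb N$. Finiteness of $W_i$ is a $\Sigma^0_2$-complete property, so it cannot be decided even with an oracle for the halting problem [15].

**Theorem 4.2.** *There are a single rational problem satisfying the dual finiteness condition and a computable sequence of rational initial states $\xi_i$ with the following properties. Every $(\mathcal P^1_{\xi_i})$ has a finite optimal value, which is attained. If $W_i$ is finite, every optimal control is essentially bounded. If $W_i$ is infinite, no feasible control is essentially bounded.*

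Both proofs use the Davis–Putnam–Robinson–Matiyasevich theorem [16]. For a recursively enumerable set of tuples $n$ of positive integers, it effectively provides an integer polynomial $\Phi$ such that $n$ is in the set exactly when $\Phi(n,n')=0$ for some tuple $n'$ of positive integers.

We first construct a system whose only solution subdivides time in a prescribed way. Fix a depth $k$. Let $I_\emptyset=[0,1)$ and $h_\emptyset=1$. Given an interval $I_\nu$ of length $h_\nu$, divide it from left to right into intervals $\Lambda_0,\Lambda_1,\dots$ of lengths $\delta_j=2^{-j-1}h_\nu$. For $n\in\mathbb N$ put

$$I^i_{\nu n}=\Lambda_{4n-4+i}\quad(i=0,1,2,3),\qquad I_{\nu n}=I^3_{\nu n}.$$

For $\nu=(n_1,\dots,n_l)\in\mathbb N^l$, the intervals $I^0_\nu,\dots,I_\nu^3$ have lengths $8h_\nu,4h_\nu,2h_\nu,h_\nu$, where

$$h_\nu=16^{-|\nu|},\qquad|\nu|=n_1+\dots+n_l .$$

The sum of the $h_\nu$ over $\mathbb N^l$ is finite. Let $\nu^-$ be obtained from $\nu$ by decreasing its last entry by one, and deleting that entry if it becomes zero. Then $h_{\nu^-}=16h_\nu$.

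For $l=1,\dots,k$ and $i$ modulo $4$, introduce controls $\sigma^l_i$ and states $w_i^l,\dot w_i^l$. Put $\sigma^0_3=1$ and $\sigma^0_0=\sigma^0_1=\sigma^0_2=0$. Impose

$$\begin{gathered}
\sigma^l_i\ge0,\qquad \sum_i\sigma^l_i=\sigma_3^{l-1},\qquad w_i^l\ge\sigma_3^{l-1}-1,\qquad|w_i^l|\le1-\sigma_0^{l-1},\\
\ddot w^l_i=\sigma^l_i-6\sigma^l_{i+1}+8\sigma^l_{i+2}+a_i\sigma^{l-1}_1+b_i\sigma_2^{l-1}.
\end{gathered}\tag{4.2}$$

Here $(a_2,b_2)=(\frac5{12},-\frac{17}6)$ and $(a_3,b_3)=(-\frac1{24},\frac7{12})$, and the other $a_i,b_i$ are zero. The initial values are $(w^1_2,\dot w^1_2)=(1,-4)$ and $(w_3^1,\dot w_3^1)=(\frac12,1)$, with all others zero.

**Lemma 4.3.** *System (4.2) has exactly one solution, up to null sets. In it, $\sigma_i^l$ is the characteristic function of $\bigcup_{\nu\in\mathbb N^l}I_\nu^i$.*

**Proof.** We use induction on $l$ and omit the superscript $l$. Outside the intervals $I_\nu$ with $\nu\in\mathbb N^{l-1}$, we have $\sigma=0$. Fix one such interval. On it, $\sigma$ lies in the unit simplex and $w\ge0$. We claim that at the left end of its subinterval $\Lambda_j$,

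$$\begin{gathered}(w_{j-2},\dot w_{j-2})=(4\delta_j^2,-8\delta_j),\qquad(w_{j-1},\dot w_{j-1})=(2\delta_j^2,2\delta_j),\\ w_j=\dot w_j=w_{j+1}=\dot w_{j+1}=0.\end{gathered}\tag{4.3}$$

For $j=0$ and $l=1$ this is the initial condition. For $j=0$ and $l>1$, observe that $w$ vanishes on $I^0_\nu$. The accelerations $a_i$ on $I^1_\nu$ and $b_i$ on $I_\nu^2$ then produce

$$w_i=(16a_i+2b_i)h_\nu^2,\qquad\dot w_i=(4a_i+2b_i)h_\nu ,$$

which is (4.3).

Assume (4.3) for some $j$. We have $\ddot w_{j-2}\le8$, with equality only when $\sigma_j=1$. At the right end of $\Lambda_j$, therefore,

$$w_{j-2}\le4\delta_j^2-8\delta_j^2+4\delta_j^2=0,$$

with equality only if $\sigma_j=1$ a.e. on $\Lambda_j$. The constraint $w_{j-2}\ge0$ forces equality. In terms of the time $s$ elapsed in $\Lambda_j$, it follows that

$$w_{j-2}=4(\delta_j-s)^2,\qquad w_{j-1}=2\delta_j^2+2\delta_js-3s^2,\qquad w_j=\tfrac12s^2,\qquad w_{j+1}=0 .$$

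These functions are nonnegative and give (4.3) for $j+1$. This proves uniqueness.

Conversely, these formulas make $w$ and $\dot w$ tend to zero at the right end of $I_\nu$. For $l>1$, extend them by zero outside the intervals $I^1_\nu\cup I^2_\nu\cup I^3_\nu$. The resulting functions satisfy $|w_i|\le1$ and solve (4.2). □

Call the set where $\sigma^l_i=1$ *phase $i$ of level $l$*. Let $\ell$ be an affine function of the states and controls. The constraint

$$\ell\ge-L(1-\sigma^l_i)\tag{4.4}$$

implies $\ell\ge0$ on that phase. It adds no other restriction on trajectories along which $|\ell|\le L$. We use this to pass vectors from one interval to the next.

**Lemma 4.4.** *Let $R_1,\dots,R_k\subset\mathbb R^N\times\mathbb R^N$ be rational polyhedra, and denote two fixed coordinates of $z\in\mathbb R^N$ by $\alpha$ and $\beta$. One can compute a system of linear dynamics and linear inequalities, with constant rational coefficients, whose initial state is a rational affine function of a vector $z_\emptyset\in\mathbb R^N$. Its states include $m^1,\dots,m^k\ge0$. The derivatives $\dot m^l$ are unrestricted controls, and all other controls are confined to a bounded box. The system has the following properties.*

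(a) *Every solution determines vectors $z_\nu$, for $\nu\in\mathbb N^l$ and $1\le l\le k$, such that*

$$(z_{\nu^-},z_\nu)\in R_l,\tag{4.5}$$

$$m^l=\alpha_\nu\text{ at the left end of }I_\nu,\qquad m^l=0\text{ at its right end},\qquad\int_{I_\nu}m^l\,dt=\beta_\nu.\tag{4.6}$$

(b) *Conversely, suppose that vectors $z_\nu$ satisfy (4.5), and that $|z_\nu|_\infty\le h_\nu$ for all $\nu$, including $\emptyset$. Suppose that on the closure of each $I_\nu$, $\nu\neq\emptyset$, an absolutely continuous function with values in $[0,1]$ is given that satisfies (4.6), and that these functions have summable variations. Then there is a solution in which $m^l$ agrees with the given functions of level $l$. If all $\alpha_\nu$ are zero, $m^l$ vanishes elsewhere.*

**Proof.** Add to (4.2) states $z^l,\zeta^l\in\mathbb R^N$ and $m^l,s^l\in\mathbb R$, whose derivatives are controls. All of these derivatives except the $\dot m^l$ are bounded in each coordinate by a constant $L$, to be fixed below. Require $m^l\ge0$. By means of (4.4), impose the following conditions on the phases of level $l$:

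$$\begin{array}{ll}
\text{phase 0:}&\dot\zeta^l=0,\quad m^l=0,\quad s^l=\beta(\zeta^l);\\
\text{phase 1:}&\dot\zeta^l=0,\quad\dot z^l=0,\quad(\zeta^l,z^l)\in R_l;\\
\text{phase 2:}&\dot z^l=0,\quad m^l=\alpha(z^l),\quad s^l=0,\quad\zeta^{l+1}=z^l\ \text{ if }l<k;\\
\text{phase 3:}&\dot z^l=0,\quad\zeta^l=z^l,\quad\dot s^l=m^l.
\end{array}$$

Initially $\zeta^1=z_\emptyset$ and $s^1=\beta_\emptyset$, and the other new states are zero.

For (a), let $z_\nu$ be the constant value of $z^l$ on $I_\nu^1\cup I_\nu^2\cup I_\nu^3$. The state $\zeta^l$ is constant on $I_\nu^0\cup I_\nu^1$. Unless $\nu=(1)$, the interval $I_\nu^0$ is immediately preceded by $I^3_{\nu^-}$ if $n_l>1$, and by $I^2_{\nu^-}$ if $n_l=1$. On that preceding interval, $\zeta^l=z_{\nu^-}$. By continuity, or by the initial condition when $\nu=(1)$, we obtain $\zeta^l=z_{\nu^-}$ on $I_\nu^0\cup I^1_\nu$. This gives (4.5).

The interval $I_\nu$ lies between $I^2_\nu$ and the next interval of phase 0. On these two intervals, $(m^l,s^l)$ equals $(\alpha_\nu,0)$ and $(0,\beta_\nu)$ respectively. This gives (4.6).

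For (b), write each new state as a sum of pulses, one for each $\nu\in\mathbb N^l$. Each pulse is zero except as described here.

- The pulse of $z^l$ rises linearly to $z_\nu$ on $I_\nu^0$, stays there through $I_\nu^3$, and falls linearly to zero on the next interval of phase 0.
- The pulse of $\zeta^l$ equals $z_{\nu^-}$ on $I_\nu^0\cup I_\nu^1$ and on the preceding interval identified above. It rises linearly on the interval before that one, which is $I^2_{\nu^-}$ or $I^1_{\nu^-}$, and falls linearly on $I_\nu^2$.
- The pulse of $m^l$ rises linearly to $\alpha_\nu$ on $I_\nu^1$, stays there on $I_\nu^2$, and equals the given function on $I_\nu$.
- The pulse of $s^l$ equals $\beta_{\nu^-}$ on $I_\nu^0$ and falls linearly on $I_\nu^1$. It rises on the preceding interval, with derivative $m^l$ if $n_l>1$ and linearly if $n_l=1$.

For $\nu=(1)$, the parts that would precede time $0$ are omitted.

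The variations of the pulses are summable, so the sums are absolutely continuous. They satisfy all the phase conditions. At most two pulses of one state are nonzero at any time. The bound $|z_\nu|_\infty\le h_\nu$ therefore shows that all the new states, and all their derivatives except the $\dot m^l$, are bounded by $16$ in each coordinate. No $\dot m^l$ occurs in a phase condition. Hence one value of $L$, computable from the $R_l$, serves in every use of (4.4). □

In both applications, one block $\pi$ of the coordinates of $z$ lists the coefficients of a polynomial in $k$ variables, of bounded degree. Let $T_l$ be the linear map that replaces the $l$th variable $X_l$ by $X_l+1$. If $R_l$ includes the equation $\pi_\nu=\lambda T_l\pi_{\nu^-}$, then

$$\pi_\nu(X)=\lambda^{|\nu|}\,\pi_\emptyset(\nu+X),\tag{4.7}$$

where $\nu$ is padded with zeros to length $k$.

**Proof of Theorem 4.1.** For $n\in\mathbb N^\kappa$ and $a,b\in\mathbb N$, the condition $(b-1)/a\notin\Delta(n)$ is decidable. Represent it by an integer polynomial $\Phi(n,a,b,n')$, and put

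$$\Psi_\theta(n,a,b,n')=(a\theta-b+1)^2+\Phi(n,a,b,n')^2 .$$

For $\theta\in[0,1]$ we claim that

$$\theta\in\Delta(n)\iff\inf_{a,b,n'}\Psi_\theta(n,a,b,n')>0.\tag{4.8}$$

Suppose that $\theta\in\Delta(n)$. Then either $\Phi^2\ge1$, or $|a\theta-b+1|$ is at least the distance from $\theta$ to the complement of $\Delta(n)$. So the infimum is positive. If $\theta\notin\Delta(n)$ and $\theta$ is rational, the value zero is attained. If $\theta\notin\Delta(n)$ and $\theta$ is irrational, a neighborhood of $\theta$ misses $\Delta(n)$. Dirichlet's approximation theorem then gives fractions $(b-1)/a$ in that neighborhood with $|a\theta-b+1|$ arbitrarily small. This proves (4.8).

Let $k>\kappa$ be the number of variables of $\Psi_\theta$. Choose a rational $\lambda\in(0,1/16]$ such that $\lambda\|T_l\|\le1/16$ for all $l$, using the maximum norm on coefficients. Choose a rational $c>0$ such that $c\Psi_\theta$ has norm at most one for $\theta\in[0,1]$. The vector $z$ has coordinates

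$$(h,\ \pi,\ d^1,\dots,d^{k+1},\ \alpha,\ \beta).$$

At the root, $h=d^1=1$ and $\pi=c\Psi_\theta$, and the other coordinates are zero. The initial state is thus a quadratic function of $\theta$ with rational coefficients.

Every $R_l$ includes the conditions $h_\nu=h_{\nu^-}/16$, $\pi_\nu=\lambda T_l\pi_{\nu^-}$, and $0\le d^i_\nu\le h_\nu$ for all $i$. Its remaining conditions are

$$\begin{array}{lll}
l\le\kappa,\ l\text{ odd:}& d^l_\nu=d^l_{\nu^-}/16,&\alpha_\nu=d_\nu^l,\quad\beta_\nu=d_\nu^{l+1};\\[2pt]
l\le\kappa,\ l\text{ even:}& d^l_{\nu^-}=d^l_\nu+d_\nu^{l+1},&\alpha_\nu=\beta_\nu=0;\\[2pt]
l>\kappa:& d^{l+1}_\nu=d_\nu^l=\lambda d^l_{\nu^-},&\alpha_\nu=\beta_\nu=0.
\end{array}$$

In addition, $R_k$ includes $d^{k+1}_\nu\le\pi_\nu(0)$. Take the system of Lemma 4.4, with its inequalities enforced exactly and with zero objective.

Call $d_\nu^{l+1}$ the *demand* at $\nu\in\mathbb N^l$. For $l\le\kappa$, call $\nu$ *true* if the formula in (4.1) holds after its first $l$ quantifiers are removed and their variables are given the values $\nu$. The root is true exactly when $\theta\in S$.

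Suppose that a solution exists. We show, by downward induction on $l\le\kappa$, that a node with positive demand is true.

Let $\nu\in\mathbb N^\kappa$ have demand $d>0$. For every extension $\nu\nu'\in\mathbb N^k$, the relations and (4.7) give

$$\lambda^{|\nu'|}d\le c\lambda^{|\nu|+|\nu'|}\Psi_\theta(\nu\nu').\tag{4.9}$$

So $\nu$ is true by (4.8).

Next let $\nu\in\mathbb N^{l-1}$ have demand $d>0$, where $l\le\kappa$. If $l$ is even, then $d=\sum_nd^{l+1}_{\nu n}$, because $d^l_{\nu n}\le h_{\nu n}\to0$. Some child of $\nu$ therefore has positive demand. If $l$ is odd, then $\alpha_{\nu n}=16^{-n}d>0$ for every $n$. Since $m^l$ is continuous and nonnegative, (4.6) gives $\beta_{\nu n}>0$. Every child therefore has positive demand. In either case $\nu$ is true. The root has demand one, so $\theta\in S$.

Conversely, suppose that $\theta\in S$. We construct the vectors $z_\nu$ with unused coordinates equal to zero, and with the further property that

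$$\text{either}\quad\alpha_\nu=\beta_\nu=0\quad\text{or}\quad0<\beta_\nu\le\tfrac12\alpha_\nu h_\nu.\tag{4.10}$$

Zero demand at any node extends by zeros to its descendants, since $\Psi_\theta\ge0$. We show by downward induction that each true node has a threshold $\varepsilon_\nu\in(0,h_\nu]$ such that every demand in $(0,\varepsilon_\nu]$ extends to its descendants.

At level $\kappa$ this follows from (4.8) and (4.9). Let $\nu\in\mathbb N^{l-1}$ be true, where $l\le\kappa$. If $l$ is even, choose a true child $\nu n$ and put $\varepsilon_\nu=\varepsilon_{\nu n}$. Carry the demand unchanged in the coordinate $d^l$ through the first $n-1$ children, and assign all of it to $\nu n$. If $l$ is odd, all the children are true, and we put $\varepsilon_\nu=h_\nu$. The relations determine $\alpha_{\nu n}>0$, and we assign to $\nu n$ the demand

$$\beta_{\nu n}=\min\{\varepsilon_{\nu n},\ \tfrac12\alpha_{\nu n}h_{\nu n}\}.$$

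This completes the induction and gives $\varepsilon_\emptyset=1$.

We now have vectors satisfying (4.5), (4.10), and $|z_\nu|_\infty\le h_\nu$. Where $\alpha_\nu>0$, let $m^l$ fall linearly on $I_\nu$ from $\alpha_\nu$ to zero in time $2\beta_\nu/\alpha_\nu$, and then remain zero. On the other intervals $I_\nu$ take $m^l=0$. Then (4.6) holds, and the variations $\alpha_\nu\le h_\nu$ are summable. Lemma 4.4(b) provides a feasible integrable control.

For (a), the effective universal sets show that there are arithmetical subsets of the Cantor set outside any given finite Borel class [14, Ch. 3]. These classes are preserved by continuous preimages, so (a) follows. For (b), put the sentence in prenex form. Let $\Delta(n)$ be $(-1,2)$ when its quantifier-free part holds at $n$, and empty otherwise. Then take $\theta=0$. □

**Proof of Theorem 4.2.** Choose an integer polynomial $\Phi$ such that $n_1\in W_i$ exactly when $\Phi(i,n_1,\dots,n_k)=0$ for some $n_2,\dots,n_k\in\mathbb N$. Following a device of Putnam (see [16]), put

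$$\Psi_i(\nu)=n_1\big(1-\Phi(i,\nu)^2\big),\qquad\nu=(n_1,\dots,n_k).$$

The positive values of $\Psi_i$ on $\mathbb N^k$ are exactly the members of $W_i$.

Apply Lemma 4.4 with $z=(\pi,\alpha,\beta)$ and the relations

$$\pi_\nu=T_l\pi_{\nu^-}/256,\qquad\alpha_\nu=0,\qquad \beta_\nu=0\ \ (l<k),\qquad\beta_\nu\ge\max\{0,\pi_\nu(0)\}\ \ (l=k).$$

Enforce the inequalities exactly, and minimize

$$\tfrac12\sum_{l=1}^k\int_0^1(\dot m^l)^2dt.\tag{4.11}$$

This problem does not depend on $i$. Each control coordinate is either confined to a bounded interval or has a positive quadratic cost, and there is no endpoint control. Thus the dual finiteness condition holds.

The coefficients of $\Psi_i(\nu+X)$ grow polynomially in $|\nu|$, with computable bounds. We can therefore compute a rational $c_i>0$ such that $c_ih_\nu\Psi_i(\nu+X)$ has coefficient norm at most $\frac12$ for every $\nu$ of length at most $k$. Let $\xi_i$ be the initial state corresponding to $z_\emptyset=(c_i\Psi_i,0,0)$. By (4.7), every feasible control has

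$$\beta_\nu\ge\bar\beta_\nu:=c_ih_\nu^2\max\{0,\Psi_i(\nu)\},\qquad\nu\in\mathbb N^k.$$

The function $m^k$ vanishes at both ends of $I_\nu$. In terms of the time $s$ elapsed in $I_\nu$, integration by parts gives

$$\beta_\nu=\int_0^{h_\nu}(\tfrac12h_\nu-s)\,\dot m^k\,ds.$$

It follows that

$$\int_{I_\nu}(\dot m^k)^2dt\ge\frac{12\bar\beta_\nu^2}{h_\nu^3},\qquad\|\dot m^k\|_\infty\ge\frac{4\bar\beta_\nu}{h_\nu^2}.\tag{4.12}$$

Equality in the first estimate holds exactly for

$$m^k=6\bar\beta_\nu\,s(h_\nu-s)/h_\nu^3.\tag{4.13}$$

By the choice of $c_i$, the vectors with $\beta_\nu=\bar\beta_\nu$ at level $k$ satisfy $|z_\nu|_\infty\le h_\nu$, and the functions (4.13) take values in $[0,1]$. Their variations and their costs are bounded by $h_\nu$ times a polynomial in $|\nu|$, so both are summable. Lemma 4.4(b) gives a feasible control for which $m^k$ is given by (4.13) on every $I_\nu$ of level $k$ and vanishes elsewhere, while the other $m^l$ vanish identically.

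By (4.12), this control minimizes (4.11), and every optimal control has the same components $\dot m^l$. The remaining components lie in a bounded box. If $W_i$ is finite, then

$$\|\dot m^k\|_\infty=6c_i\max\big(W_i\cup\{0\}\big)<\infty,$$

so every optimal control is essentially bounded. If $W_i$ is infinite, the second estimate in (4.12) shows that no feasible control is essentially bounded. □

Unlike Theorem 3.1, Theorem 4.1 is only a lower bound on what can occur. We have not determined whether $\varphi_1$ is always Borel when the coefficients are constant.
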